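\documentclass[12pt,a4paper]{amsart}
\usepackage{amsfonts,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\trunc}[1]{\lfloor #1\rfloor}
\begin{document}
\pagestyle{plain}

\begin{center}
\Large THE OPTIMAL DELAY FOR DETECTING STATIONARITY\\ AND A NUISANCE-FREE CHART ATTAINING IT
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 5mm

\begin{quote}\small
\textsc{Abstract.} A random walk is monitored up to a horizon $T$ for a change to a stationary autoregression with parameter $\rho$. We show that the smallest possible worst-case delay is asymptotically $\log(T(1-\rho))/(2I)$, where $I$ is the Kullback-Leibler information rate. For fixed $\rho$ this is half the value known from classical change-point theory. We construct a single control chart whose type I error is at most $\alpha$ for every horizon and every strictly stationary innovation sequence, without any moment or mixing condition. For a class of linear innovations, the same chart attains the optimal delay, including the constant, although it knows neither $\rho$, nor the serial correlation, nor the error density. This covers fixed as well as mildly integrated alternatives. Under distant local-to-unity alternatives the chart is minimax over all strongly mixing innovations satisfying an invariance principle.
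\end{quote}

\section*{Introduction}

When a spread or an equilibrium error that has behaved like a random walk begins to revert to zero, one wants to learn this quickly and with a controlled risk of a false claim. Steland (2007a) formulated the task as a monitoring problem with horizon $T$. He proposed kernel-weighted Dickey-Fuller control charts and derived their limit laws under the unit root hypothesis and under local alternatives.

Two basic questions remain. The first is how soon stationarity can be detected at all. Steland's limit theory works on the time scale $T$ and gives no bound for the delay after a change-point. The second is whether the type I error can really be controlled. His charts rely on an estimated long-run variance, and for moving average errors with parameter $0.8$ he reports rejection rates between $56\%$ and $95\%$ at the nominal level $5\%$. For ordinary unit root tests this defect cannot be removed: a test which is valid for all stationary errors has only trivial power, see Blough (1992) and Faust (1996).

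We answer both questions for Steland's change-point model. Worst-case delay is understood in probability, and the change-point may depend on the past. The optimal delay is
\[
 d_T=\frac{\log (T(1-\rho))}{2I},\qquad\text{which equals}\quad
 \frac{1+\rho}{1-\rho}\,\log (T(1-\rho))
\]
for Gaussian ARMA innovations. No rule is faster, even if it knows the whole model. One chart attains $d_T$ without this knowledge, and it has level $\alpha$ in finite samples for \emph{all} stationary innovations. To first order, complete robustness of the level therefore costs nothing.

Both facts come from null recurrence. A change is hard to see only if it occurs near the equilibrium, and a random walk is there only about $\sqrt T$ times. Hence a rule has to guard against $\sqrt T$ opportunities for a false alarm, not $T$, which produces the factor $1/2$. On the other hand, the data contain about $T$ stretches of increments. Tail probabilities of the required order $T^{-1/2}$ can thus be obtained by counting.

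For changes in persistence we refer to the retrospective tests of Kim (2000) and Busetti and Taylor (2004), and to the monitoring procedures of Steland (2007b) and Horv\'ath and Trapani (2023). These have asymptotic level, and we are not aware of a lower bound for the delay in that literature. The optimality theory of Lorden (1971), extended to dependent data by Lai (1998) and Pergamenchtchikov and Tartakovsky (2018), yields the delay $\log T/I$ when the level is spread over $T$ time points. Its conditions on the likelihood ratio are tailored to ergodic models. That false alarm criteria can behave differently outside such models was stressed by Mei (2008). Distribution-free rules with optimal delay have been obtained for i.i.d.\ observations by Bhattacharyya and Ramdas (2026). Our adaptation to an unrestricted, possibly asymmetric, error density contrasts with local unit root testing, where Jansson (2008) showed that adaptation is impossible.

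We borrow several devices. The lower bound uses Lai's change of measure, applied along the zero crossings of the walk. The level is proved by double counting over shifts, in the spirit of Kac (1947) and the mass transport principle of Benjamini et al.\ (1999). Harris (2020) uses shifts to test independence under stationarity alone. Splitting a rare event into blocks is the method of Mogulskii (1974).

Section~\ref{S1} introduces the model and the chart. Section~\ref{S2} treats the null hypothesis, Section~\ref{S3} determines the optimal delay, and Section~\ref{S4} deals with local-to-unity alternatives.

\section{Model, assumptions, and the control chart}\label{S1}

\subsection{Time series model}

Let $\{\epsilon_t:t\in\Z\}$ be strictly stationary, $\calF_t=\sigma(\epsilon_s:s\le t)$, and $Y_t^0=\epsilon_1+\dots+\epsilon_t$. Fix $0<\kappa<\kappa'<1$, and put $k=\trunc{\kappa T}$ and $k'=\trunc{\kappa'T}$. Under the null hypothesis, indicated by $P_0$, we observe $Y=Y^0$. A \emph{change-point} is an $\{\calF_t\}$-stopping time $\nu$ with values in $[k,k']$. Under $P_\nu$ we observe $Y_0=0$ and
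\[
 Y_t=\begin{cases}Y_{t-1}+\epsilon_t,&1\le t\le\nu,\\ \rho Y_{t-1}+\epsilon_t,&t>\nu.\end{cases}
\]
The risk that a detection rule $S$ needs more than $d$ observations is
\[
 R_T(S,d)=\sup_\nu P_\nu(S>\nu+d).
\]
Letting the change depend on the past is the viewpoint behind Lorden's criterion, see Moustakides (2008). The following assumptions are needed only in Section~\ref{S3}. Here $L$ denotes the lag operator.
\begin{itemize}
\item[(A1)] $\epsilon_t=\beta(L)e_t$, where $\beta(0)=1$ and $\beta$ is analytic and has no zeros in a neighborhood of the closed unit disc. The $e_t$ are i.i.d.\ with mean zero, variance $\sigma^2$, and finite moments of all orders.
\item[(A2)] $e_t$ has a density $\exp(-U)$, where $U$ is $C^2$ and $U''$ is bounded.
\item[(A3)] Either $\rho\in(-1,1)$ is fixed, or $\rho=\rho_T\to1$ and $T(1-\rho_T)\to\infty$.
\end{itemize}
Examples are all causal and invertible ARMA processes with normal, logistic, or centered hyperbolic errors. Throughout we write
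\[
 \delta=1-\rho,\qquad a=T\delta,\qquad \ell=\log a .
\]
Let $\chi(u)=E[U(e_1-u)-U(e_1)]$, and define
\[
 I=E\chi\Big(\delta\sum_{j\ge0}\rho^je_j\Big),\qquad d_T=\frac{\ell}{2I}.
\]
Being a Kullback-Leibler divergence, $\chi(u)$ is positive for $u\neq0$. Further, $\chi''$ is bounded and continuous, and $\chi''(0)$ is the Fisher information $J=EU'(e_1)^2$. Hence
\begin{equation}\label{chi}
 \chi(u)\sim Ju^2/2\quad(u\to0),\qquad |\chi(u)-\chi(v)|\le C(|u|+|v|)|u-v|.
\end{equation}
It follows that $I\sim J\sigma^2\delta/4$ if $\rho\to1$. For normal errors $I=(1-\rho)/(2(1+\rho))$. In all cases
\begin{equation}\label{orders}
 d_T\asymp\ell/\delta=o(T),\qquad \log T=\ell+\log(1/\delta)=O(\ell/\delta).
\end{equation}

Under (A1) we fix $\lambda<1$ such that $\beta$ and $1/\beta$ are analytic near $\{|z|\le1/\lambda\}$, and we measure the influence of the past by $H_t=\sum_{j\ge0}\lambda^j|e_{t-j}|$. Since all moments exist,
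\begin{equation}\label{maxH}
 \max_{0\le t\le T}H_t=O_P(T^\theta)\qquad\text{for every }\theta>0.
\end{equation}
The letters $c$ and $C$ denote positive constants which do not depend on $T$ or $\nu$.

\subsection{Block tests of Dickey-Fuller type}

Given a block length $m$, block $j$ consists of the time points $(j-1)m+1,\dots,jm$. For a polynomial $p$ with rational coefficients, let $x_i=p(L)\Delta Y_{(j-1)m+i}$, $1\le i\le m$, be its filtered increments. Let $y_0,\dots,y_m$ be any sequence with $y_i-y_{i-1}=x_i$, and put $z_i=y_i-\bar y$, where $\bar y=m^{-1}\sum_{i=0}^{m-1}y_i$. Define
\[
 V=m^{-1}\sum_{i=1}^m z_{i-1}\psi(x_i),\qquad W=m^{-2}\sum_{i=1}^m z_{i-1}^2 .
\]
For $\psi(x)=x$ these are the numerator and denominator of the Dickey-Fuller statistic with intercept. We take $\psi$ from a fixed countable set $\Psi\subset C_c^\infty(\mathbb R)$ which contains $0$ and is uniformly dense in $C_c(\mathbb R)$. A \emph{block test} is a condition of one of the following forms, and a block \emph{passes} if the condition holds.
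\begin{itemize}
\item[(B1)] $|Y_{jm}-Y_{(j-1)m}|>2^i\sqrt m$, for an integer $i\ge1$. Here we put $p=1$.
\item[(B2)] $V\le-v$ and $W\le w$, for given $p$, $\psi\in\Psi$, and rational $v,w$.
\item[(B3)] $\varphi(x_1,\dots,x_m)>0$, for given $p$ and a polynomial $\varphi$ with rational coefficients. The block fails if $\varphi$ has more than $m$ variables.
\end{itemize}
We enumerate these tests once and for all, giving (B1) the number $2i$.

\subsection{A self-calibrating control chart}

A \emph{detector} is a vector $D=(i_1,i_2,i_3,r,h)$ of positive integers. It uses test number $i_1$. Its block length $m$ is the $i_2$th largest power of two in $[1,T]$, and its tolerance is $b=2^{i_3}\sqrt m$. Its weight $\omega_D$ is the product of $1/(x(x+1))$ over its five entries $x$, so that $\sum_D\omega_D=1$. Put $n=\trunc{k/(2m)}$. We use only detectors for which $m$ exists and $rm+\deg p\le nm$.

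The detector \emph{fires} at $j\ge n$ if at least $h$ of the blocks $j-r+1,\dots,j$ pass its test. This depends only on observed increments. Let
\[
 N_j=\#\{n\le i\le j: D\text{ fires at }i\},\qquad M=\#\{0\le s<n:|Y_{sm}|\le2b\},
\]
and let $g(i)=2i(1+\log i)^2$, so that $\sum_{i\ge1}1/g(i)\le1$. The detector \emph{signals} at time $jm\in[k,T]$ if it fires at $j$ and
\begin{equation}\label{signal}
 |Y_{jm}|\le b,\qquad g(N_j)\,M\le c_D:=\alpha\,\omega_D\,mn^2/T .
\end{equation}
The control chart $S_T^*$ is the first time at which some detector signals, with $\inf\emptyset=\infty$. Thus it stops when a rarely seen pattern of increments occurs in a rarely visited neighborhood of zero. Since $g(N_j)M\ge2$, only finitely many detectors matter for each $T$.

\section{Type I error for random walks}\label{S2}

\begin{theorem}\label{T1}
For every $T$ and every strictly stationary sequence $\{\epsilon_t\}$,
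\[ P_0(S_T^*\le T)\le\alpha. \]
\end{theorem}

\begin{proof}
Fix a detector $D$ and apply it to the $n$ shifted series $Y^{(s)}_t=Y^0_{sm+t}-Y^0_{sm}$, $0\le s<n$. Each of them has the law of $Y^0$. Call $(s,u)$ an alarm if $D$ signals for $Y^{(s)}$ at time $(u-s)m$. In this case $D$ fires for $Y^0$ at $u$, and $2n\le u\le T/m+n-1$. This range is covered by at most $T/(mn)$ intervals $[qn,(q+1)n)$ with integer $q\ge2$.

Let $u_1<u_2<\cdots$ be the firing times of $Y^0$ in one such interval. If $(s,u_i)$ is an alarm, then $u_1-s>n$, so the count $N_{u_i-s}$ of $Y^{(s)}$ is at least $i$. By (\ref{signal}), the count $M$ of $Y^{(s)}$ is then at most $c_D/g(i)$.

Let $s_0$ be the smallest $s$ for which $(s,u_i)$ is an alarm. For every such $s$, both $Y^0_{sm}$ and $Y^0_{s_0m}$ lie within $b$ of $Y^0_{u_im}$. Therefore $|Y^{(s_0)}_{(s-s_0)m}|\le2b$, and $s-s_0$ contributes to the count $M$ of $Y^{(s_0)}$. Hence at most $c_D/g(i)$ alarms involve $u_i$.

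Summing over $i$ and over the intervals, there are at most $c_DT/(mn)=\alpha\omega_Dn$ alarms on every path. Taking expectations gives $nP_0(D\text{ signals})\le\alpha\omega_Dn$. It remains to sum over $D$.
\end{proof}

\begin{remark}
It is essential that the equilibrium is a known level. Suppose instead that the series reverts to $Y_\nu$. Take the $T$ increments before and the $T$ increments after such a change, repeat them periodically, and apply a uniform random shift. The result is strictly stationary, and it reproduces the change at any given $\nu\in[k,k']$ with probability $1/(2T)$. So in that model every rule with the property of Theorem~\ref{T1} satisfies $\sum_{\nu=k}^{k'}P_\nu(S\le T)\le2\alpha T$.
\end{remark}

\section{The optimal delay under change-point alternatives}\label{S3}

\subsection{Lower bound}

The rules in the next theorem may depend on $\rho$, $\beta$ and $U$, and their level is required for this one model only.

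\begin{theorem}\label{T2}
Assume (A1)--(A3). If $\limsup_T P_0(S_T\le T)\le\alpha$, then for every $\zeta\in(0,1)$
\[
 \liminf_{T\to\infty}R_T\big(S_T,(1-\zeta)d_T\big)\ge p_0-\alpha,\qquad p_0=\frac2\pi\arccos\sqrt{\kappa/\kappa'} .
\]
\end{theorem}

The number $p_0$ is the limiting probability that the walk crosses zero during $[k,k']$. It equals $1/2$ for $\kappa'=2\kappa$ and tends to $1$ as $\kappa\to0$.

\begin{proof}
Let $d=\lceil(1-\zeta)d_T\rceil$ and $Q=\lceil a^{1/2-\zeta/8}\rceil$.

\emph{Step 1: many zero crossings.} Put $Z_t=e_1+\dots+e_t$. For a stopping time $s$, let $\tau(s)$ be the first later time at which $Z$ has the sign opposite to $Z_s$. Then
\begin{equation}\label{cross}
 E(|Z_{\tau(s)}|\mid\calF_s)\le C,\qquad P(\tau(s)>s+j\mid\calF_s)\le C(1+|Z_s|)/\sqrt j .
\end{equation}
Indeed, $E|e_1|^3<\infty$ implies that the ladder heights have finite second moments (Doney, 1980). The mean overshoot of a renewal process over any level is at most the ratio of the second to the first moment of its steps (Lorden, 1970). This gives the first bound. For the second, let $A_j$ be the event that $x+Z$ stays positive up to time $j$, where $x>0$. Optional stopping and the Harris-FKG inequality give
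\[ x+C\ge E(x+Z_j;A_j)\ge E(Z_j^+;A_j)\ge P(A_j)EZ_j^+\ge c\sqrt j\,P(A_j). \]

Define $\tau_1=\tau(k)$ and $\tau_{i+1}=\tau(\tau_i+d)$. By (\ref{cross}), $E|Z_{\tau_i+d}|\le C\sqrt d$ and $E\min(\tau_{i+1}-\tau_i,T)\le C\sqrt{dT}$. Since $Q\sqrt{d/T}\to0$, we obtain $\tau_Q-\tau_1=o_P(T)$.

By (\ref{maxH}) there are integers $s_T=o(\log T)$ with $\lambda^{s_T}\max_{0\le t\le T}H_t=o_P(1)$. Put $\nu_i=\tau_i+s_T$. The intervals $(\nu_i,\nu_i+d]$ are disjoint, so there is a non-random $i\le Q$ with
\begin{equation}\label{pigeon}
 P_0(\nu_i<S_T\le\nu_i+d)\le1/Q .
\end{equation}
Take $\nu=\min(\nu_i,k')$ and $\mathcal E=\{\nu_i\le k'\}$. Donsker's theorem and the arcsine law yield $P(\mathcal E)\to p_0$. On $\mathcal E$ we have $H_\nu=O_P(1)$ and $Z_\nu=O_P(1+\sqrt{s_T})$. Since $|Y_t^0-\beta(1)Z_t|\le C(H_0+H_t)$, it follows from (\ref{orders}) that
\begin{equation}\label{start}
 \delta(|Y_\nu|+H_\nu)^2=o_P(\ell)\qquad\text{on }\mathcal E .
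\end{equation}

\emph{Step 2: the likelihood ratio.} Let $\widetilde Y_t=Y_t1\{t\ge\nu\}$ and $u_t=\delta\beta(L)^{-1}\widetilde Y_{t-1}$. Under $P_\nu$ we have $\Delta Y_t=\beta(L)(e_t-u_t)$, so the change shifts the errors by the predictable amounts $u_t$. The log-likelihood ratio of the shifted errors up to time $\nu+d$, evaluated under $P_\nu$, is
\[
 \Lambda=\sum_{t=\nu+1}^{\nu+d}[U(e_t-u_t)-U(e_t)].
\]
In the rest of this step, sums run over this range and estimates hold on $\mathcal E$. Let $X_t=\sum_{\nu<s\le t}\rho^{t-s}e_s$. The sequence $(1-\rho L)\widetilde Y_t$ differs from $\beta(L)(e_t1\{t>\nu\})$ by a sequence whose absolute values sum to at most $|Y_\nu|+CH_\nu$. Young's convolution inequality and (\ref{start}) give
\[
 \sum(u_t-\delta X_{t-1})^2\le\frac{C\delta^2}{1-\rho^2}(|Y_\nu|+H_\nu)^2=o_P(\ell).
\]
Also $\sum\delta^2X_{t-1}^2=O_P(\ell)$. The function $e\mapsto U(e-u)-U(e)$ has Lipschitz constant $C|u|$. Thus $\Lambda-\sum\chi(u_t)$ is a sum of martingale differences with conditional variances adding up to $O_P(\ell)$. Together with (\ref{chi}) this yields $\Lambda=\sum\chi(\delta X_{t-1})+o_P(\ell)$.

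The last sum equals $dI+o_P(\ell)$. For fixed $\rho$ this is the ergodic theorem. For $\rho\to1$ it follows from (\ref{chi}), from $E(\delta X_t)^4=O(\delta^2)$, and from
\[
 (1-\rho^2)\sum X_{t-1}^2=\sum e_t^2+2\rho\sum X_{t-1}e_t-X_{\nu+d}^2=d\sigma^2(1+o_P(1)).
\]
Hence $\Lambda=(1-\zeta)\ell/2+o_P(\ell)$.

\emph{Step 3: change of measure.} By (\ref{pigeon}),
\[
 P_\nu(\mathcal E,\ \nu<S_T\le\nu+d)\le a^{1/2-\zeta/4}/Q+P_\nu\big(\mathcal E,\ \Lambda>(1/2-\zeta/4)\ell\big)\to0 .
\]
Since $P_\nu(S_T\le\nu)=P_0(S_T\le\nu)\le\alpha+o(1)$, the assertion follows.
\end{proof}

\subsection{The chart attains the bound}

We now come to the main result.

\begin{theorem}\label{T3}
Assume (A1)--(A3). Then for every $\alpha\in(0,1)$ and $\zeta>0$
\[ \lim_{T\to\infty}R_T\big(S_T^*,(1+\zeta)d_T\big)=0 . \]
\end{theorem}

It suffices to prove this along a further subsequence of any subsequence. We may therefore assume that the fractional part of $\log_2\delta$ converges. Then there are arbitrarily large constants $A$ for which one can find powers of two $m=m_T$ with $m\delta\to A$. Only such $A$ and $m$ are considered below. For fixed $\rho$ the block length is constant.

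We first show that a single block test extracts nearly all the information in a block. Consider the recursion
\begin{equation}\label{rec}
 y_i=\varrho\, y_{i-1}+e_i+\xi_i,\qquad \xi_i=\sum_{j\ge1}c_je_{i-j},\qquad |c_j|\le\gamma\lambda^j,\qquad 1\le i\le m,
\end{equation}
where $y_0,e_0,e_{-1},\dots$ are given numbers, and put $x_i=y_i-y_{i-1}$.

\begin{lemma}\label{L1}
Let $\zeta\in(0,1)$ and $K_0<\infty$, and let $A$ be large enough. For every $K<\infty$ there are $\gamma\in(0,1)$ and a condition of the form (B2) or (B3) on $x_1,\dots,x_m$, both independent of $T$, such that the following holds for large $T$, for all $c_j$ as in (\ref{rec}), and for all starting values with $H_0\le K$.
\begin{itemize}
\item[(i)] If $\varrho=1$, the condition has probability at most $e^{-(1-\zeta)mI}$.
\item[(ii)] If $\varrho=\rho$ and $|y_0|\le K_0\delta^{-1/2}$, it has probability at least $1-\zeta^2$.
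\end{itemize}
\end{lemma}

\begin{proof}
In (i) we may take $y_0=0$.

\emph{Fixed $\rho$.} Let $y$ range over the multiples of $1/m$ with $|y|\le K_0\delta^{-1/2}+1$, and put
\[
 F(x)=\max_y\sum_{i=1}^m\big[U(x_i)-U\big(x_i+\delta(y+x_1+\dots+x_{i-1})\big)\big]-(1-\zeta/2)mI .
\]
Suppose first that $\xi=0$. In case (i) the exponential of each sum has mean one. Hence $P(F>-2)\le Cme^{-(1-\zeta/2)mI}\le\frac12e^{-(1-\zeta)mI}$ for large $m$. In case (ii) take $|y-y_0|\le1/m$. By the ergodic theorem the corresponding sum is
\[ \sum_{i=1}^m[U(e_i-\delta y_{i-1})-U(e_i)]+O_P(1)=mI+o_P(m), \]
uniformly in $y_0$. Hence $P(F>2)\ge1-\zeta^2/2$ for large $m$.

Now fix $m$ and $K$. Outside an event of arbitrarily small probability, $(e_1,\dots,e_m)$ lies in a compact set. On this set the vector $x$ stays in a fixed ball, and including $\xi$ moves it by $O(\gamma)$. Choose $\gamma$ such that $F$ changes by at most $1$, and choose a rational polynomial $\varphi$ with $|\varphi-F|\le1$ on the ball. Then the condition $\varphi(x)>0$ satisfies (i) and (ii).

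\emph{The case $\rho\to1$.} For $\psi\in\Psi$ let $\mu=E\psi'(e_1)=E\psi(e_1)U'(e_1)$ and $\sigma_\psi^2=\operatorname{Var}\psi(e_1)$. By approximating $U'$ in mean square, choose $\psi$ with $\mu>0$ and $\mu^2/\sigma_\psi^2\ge(1-\zeta/4)J$. Mark by a circle the quantities obtained for $\xi=0$, and let
\[ V^*=m^{-1}\sum_{i=1}^m z^\circ_{i-1}\big(\psi(e_i)-E\psi(e_1)\big). \]
We claim that in $L_1$, with constants depending on $A,K,K_0,\psi$ but not on $\gamma$,
\begin{equation}\label{approx}
 W=W^\circ+O(\gamma),\qquad V=V^*-(1-\varrho)m\mu W^\circ+O(\gamma+m^{-1/2}).
\end{equation}
In $L_8$ we have $\xi_i=O(\gamma)$, $x_i=O(1)$, $y_i=O(\sqrt m)$, and $y_i-y_i^\circ=O(\gamma\sqrt m)$. This gives the first relation. For the second, put $\Gamma_i=\psi(e_i+\xi_i)-\psi(e_i)$ and insert into $V$ the expansion
\[
 \psi(x_i)=\psi(e_i)-(1-\varrho)y_{i-1}\psi'(e_i)+\Gamma_i+O(\delta|y_{i-1}\xi_i|+\delta^2y_{i-1}^2).
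\]
The remainder contributes $O(\gamma+m^{-1/2})$. Note that $\sum z_{i-1}=0$ and $\sum z_{i-1}y_{i-1}=m^2W$. Center $\psi(e_i)$ and $\psi'(e_i)$, write $z_{i-1}=y_{i-1}-\bar y$, and use orthogonality of martingale differences. This shows that the first term contributes $V^*+O(\gamma)$ and the second $-(1-\varrho)m\mu W+O(m^{-1/2})$.

The means $E\Gamma_i$ differ from a constant by $O(\lambda^i)$ and thus contribute $O(m^{-1/2})$. Finally, $\Gamma_i-E\Gamma_i=\sum_{j=0}^{i-1}G_{ij}$, where $G_{ij}=E(\Gamma_i|\calF_{i-j})-E(\Gamma_i|\calF_{i-j-1})$. As $\psi$ is Lipschitz, $\|G_{ij}\|_4\le C\gamma\lambda^j$. For fixed $j$,
\[
 \sum_{i>j}z_{i-1}G_{ij}=\sum_{i>j}y_{i-j-1}G_{ij}-\bar y\sum_{i>j}G_{ij}+\sum_{i>j}(y_{i-1}-y_{i-j-1})G_{ij}.
\]
The first two sums on the right are sums of martingale differences. So the $L_1$ norm of the whole expression is at most $Cm(1+j)\gamma\lambda^j$. Summing over $j$ proves (\ref{approx}).

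Let $(\sigma B,B_\psi)$ be a bivariate Brownian motion with the covariance matrix of $(e_1,\psi(e_1))$. Along sequences for which $y_0/\sqrt m$ converges, the invariance principle for stochastic integrals (Kurtz and Protter, 1991) gives
\[
 (V^*,W^\circ)\stackrel{d}{\to}(\mathcal V,\mathcal W)=\Big(\int_0^1(X-\bar X)\,dB_\psi,\ \int_0^1(X-\bar X)^2ds\Big),\qquad \bar X=\int_0^1X\,ds.
\]
In case (i), $X=\sigma B$. In case (ii), $dX=-AX\,ds+\sigma\,dB$ with $|X(0)|\le K_0/\sqrt A$. Put $\zeta'=\zeta/24$ and choose rational $v,w$ with
\[
 1-2\zeta'<\frac{2v}{\mu\sigma^2}<1-\zeta',\qquad 1+\zeta'<\frac{2Aw}{\sigma^2}<1+2\zeta' .
\]
In case (ii), $A\mathcal W\to\sigma^2/2$ and $\mathcal V\to0$ in probability as $A\to\infty$, uniformly in $X(0)$. Hence $P(\mathcal V-A\mu\mathcal W<-v,\ \mathcal W<w)\ge1-\zeta^2/2$ for large $A$.

In case (i), suppose that $\mathcal V\le-v$ and $\mathcal W\le w$. The integral $\int(X-y)\,dB_\psi$ is affine in $y$. So one of the two points $y\in A^{-1}\Z$ adjacent to $\bar X$ satisfies
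\[ \int_0^1(X-y)\,dB_\psi\le-v,\qquad \int_0^1(X-y)^2ds\le w+A^{-2}. \]
The exponential martingale inequality and a union bound over $|y|\le A+1$ yield
\[
 P(\mathcal V\le-v,\ \mathcal W\le w)\le CA^2\exp\Big(-\frac{v^2}{2\sigma_\psi^2(w+A^{-2})}\Big)+P(|\bar X|>A)\le\tfrac12e^{-(1-\zeta)AJ\sigma^2/4}
\]
for large $A$. Here $AJ\sigma^2/4=\lim mI$, and the choice of $A$ does not involve $K$.

If no $\gamma$ worked for some $K$, then (i) or (ii) would fail along a sequence with $\gamma\to0$ and $T\to\infty$. By (\ref{approx}) and the portmanteau theorem, this contradicts the two bounds just proved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Let $0<\zeta\le1/16$ and let $\nu=\nu_T$ be arbitrary change-points. We show that
\begin{equation}\label{goal}
 \limsup_TP_\nu\big(S_T^*>\nu+(1+10\zeta)d_T\big)\le3\zeta .
\end{equation}
This suffices, because $\zeta$ can be taken arbitrarily small.

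\emph{Step 1: choice of a test.} Let $X$ be the stationary solution of $X_t=\rho X_{t-1}+\epsilon_t$. If $p(z)\beta(z)=1+\sum_{j\ge1}c_jz^j$ with $|c_j|\le\lambda^j$, then $E(p(L)X_0)^2\le C/\delta$. Choose $K_0$ such that $P(|p(L)X_0|>K_0\delta^{-1/2}/2)\le\zeta^2$ for all such $p$. Choose $A$ so large that Lemma~\ref{L1} applies and that eventually $\zeta mI\ge\log2$ and $|\rho|^m\le1/2$. Note that $mI$ is bounded and $T/m\asymp a$.

Next choose $K$ such that $P(H_0>K/2)\le\zeta^2$ and, for all $r$,
\begin{equation}\label{bad}
 P(\Xi_r>\zeta r)\le2e^{-rmI},\qquad\text{where }\Xi_r=\#\{0\le j<r:H_{jm}>K\}.
\end{equation}
This is possible for the following reason. Let $q\ge1$ and $\vartheta=((1+\lambda)/2)^q$. The variable $H_m$ is at most $\lambda H_0$ plus an independent variable with $L_q$ norm at most $\|H_0\|_q$. For large $K$, Minkowski's inequality therefore gives
\[
 E[(K+H_m)^q\mid\calF_0]\le2\vartheta^{1\{H_0>K\}}(K+H_0)^q .
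\]
By iteration, $E\vartheta^{-\Xi_r}\le2^rE(1+H_0/K)^q\le2^{r+1}$. Taking $q$ with $2\vartheta^\zeta\le e^{-mI}$ yields (\ref{bad}).

Lemma~\ref{L1} now provides $\gamma$ and a condition. Truncating and rounding the power series of $1/\beta$, we find a rational polynomial $p$ with $p(0)=1$ and $|c_j|\le\gamma\lambda^j$. This defines a block test whose number does not depend on $T$.

\emph{Step 2: the series without change.} Use this test with
\[ r=\lceil(1+8\zeta)d_T/m\rceil,\qquad h=\lceil(1-\zeta)r\rceil . \]
If the detector fires for $Y^0$ at a given $j$, then either more than $\zeta r$ of the $r$ blocks start with $H>K$, or at least $(1-2\zeta)r$ of them start with $H\le K$ and pass. By (\ref{bad}), Lemma~\ref{L1}(i) and successive conditioning, this has probability at most
\[
 2e^{-rmI}+2^re^{-(1-\zeta)(1-2\zeta)rmI}\le3e^{-(1-4\zeta)rmI}\le3a^{-1/2-\zeta}.
\]
So the number $N^0$ of its firings for $Y^0$ up to the horizon satisfies
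\begin{equation}\label{N0}
 N^0=O_P(a^{1/2-\zeta}).
\end{equation}
Moreover, for every $\theta>0$ and every tolerance $b\ge\sqrt m$,
\begin{equation}\label{walk}
\begin{gathered}
 \max_{t\le T}|Y^0_t|=O_P(\sqrt{ma}),\qquad
 \max_{j\le T/m}|Y^0_{jm}-Y^0_{(j-1)m}|=O_P(\sqrt m\,a^{\theta/4}),\\
 M=O_P(b\sqrt{a/m}).
\end{gathered}
\end{equation}
These follow, in turn, from the invariance principle, from Rosenthal's inequality, and from the estimate $P(|Y_t^0|\le2b)\le Cb/\sqrt t$, which is a consequence of the Berry-Esseen theorem. The count $M$ is not affected by the change. The two detectors used below have entries $O(\ell)$. They are therefore part of the chart for large $T$, and
\begin{equation}\label{limit}
 c_D\ge c\,a\,\ell^{-10}.
\end{equation}

\emph{Step 3: the series after the change.} Let $t_0$ be the first multiple of $m$ with $t_0\ge\nu$. Summation by parts gives $|Y_{t_0}|\le C\max_{t\le T}|Y^0_t|=O_P(\sqrt{ma})$. The errors $e_{t_0+j}$, $j\ge1$, are i.i.d.\ and independent of $\calF_{t_0}$. Supply them with an independent past, and let $X_j$ and $H_j'$ be the resulting copies of $X$ and $H$. Subtracting the recursions shows that, for some $c_0>0$ and all $j\ge0$,
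\[
 |Y_{t_0+j}-X_j|\le Ce^{-c_0\delta j}\big(|Y_{t_0}|+|X_0|+H_{t_0}+H_0'\big),\qquad H_{t_0+j}\le H_j'+\lambda^jH_{t_0}.
\]
Put $r_0=\lceil3\theta\ell/(c_0\delta m)\rceil$ and $t_1=t_0+r_0m$, where $\theta\in(0,1/6)$ is so small that eventually $r_0m\le\zeta d_T$. By (\ref{orders}) and (\ref{maxH}), $H_{t_0}=O_P(\sqrt m\,a^{\theta/4})$ and $\lambda^{r_0m}H_{t_0}=o_P(1)$. Since $X_0=O_P(\sqrt m)$, we obtain
\begin{equation}\label{couple}
 \sup_{j\ge r_0m-\deg p}|Y_{t_0+j}-X_j|\le Ca^{-3\theta}|Y_{t_0}|+o_P(\sqrt m).
\end{equation}

\emph{Step 4: the event $|Y_{t_0}|\le\sqrt m\,a^\theta$.} Here (\ref{couple}) is $o_P(\delta^{-1/2})$. On the $r$ blocks following $t_1$, the series $p(L)Y$ obeys (\ref{rec}) with $\varrho=\rho$. Outside an event of probability $o(1)$, such a block meets the starting conditions of Lemma~\ref{L1}(ii) whenever $|p(L)X|\le K_0\delta^{-1/2}/2$ and $H'\le K/2$ at its start. The expected number of blocks violating one of these two inequalities is at most $2\zeta^2r$. The expected number of blocks which meet the starting conditions and fail is at most $\zeta^2r$. By Markov's inequality, the detector of Step 2 fires at the block ending in $t_2=t_1+rm$, except with probability $3\zeta+o(1)$.

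Give it a tolerance $b\asymp\ell\sqrt m$. Then $|Y_{t_2}|=O_P(\sqrt m)=o_P(b)$. Its count at that time is at most $N^0+r_0+r+1$. By (\ref{N0})--(\ref{limit}),
\[ g(N_{t_2/m})M=O_P(a^{1-\zeta}\ell^3)=o_P(c_D). \]
Thus it signals at $t_2$, except with probability $3\zeta+o(1)$.

\emph{Step 5: the event $|Y_{t_0}|>\sqrt m\,a^\theta$.} Now use test (B1) with $2^i\asymp a^{\theta/2}$, a window of $r_0$ blocks, $h=1$, and $b\asymp\sqrt m\,a^{1/2-2\theta}$. The following statements hold outside an event of probability $o(1)$. Since
\[ Y_{t_0+m}-Y_{t_0}=(\rho^m-1)Y_{t_0}+O_P(\sqrt m\,a^{\theta/4}), \]
the first block after $t_0$ passes, and the detector fires at $t_1/m$. By (\ref{walk}) no block of $Y^0$ passes, so $N_{t_1/m}\le r_0+1$. By (\ref{couple}), $|Y_{t_1}|=O_P(\sqrt m\,a^{1/2-3\theta})=o_P(b)$. Finally $M=O_P(a^{1-2\theta})$, so by (\ref{limit}) the detector signals at $t_1$.

As $t_1\le t_2\le\nu+(1+10\zeta)d_T\le T$ for large $T$, this proves (\ref{goal}).
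\end{proof}

\begin{remark}
The optimal delay does not depend on the serial correlation. For $\rho\to1$ it is asymptotically $2\ell/(J\sigma^2\delta)$. Since $J\sigma^2\ge1$, with equality only for the normal law, normal errors are least favorable in this regime.
\end{remark}

\section{Asymptotics under local-to-unity alternatives}\label{S4}

Finally, let $\rho=1-a/T$ with fixed $a>0$. We replace (A1) and (A2) by a nonparametric condition which is implied by assumptions (E1) and (E2) of Steland (2007a) and allows for conditional heteroskedasticity.
\begin{itemize}
\item[(A4)] $\{\epsilon_t\}$ is strictly stationary and strongly mixing, and $T^{-1/2}Y^0_{\trunc{Ts}}\Rightarrow\eta B(s)$ in $D[0,1]$ for some $\eta>0$.
\end{itemize}

\begin{theorem}\label{T4}
Let $\zeta\in(0,1)$. Under (A4),
\[
 \lim_{a\to\infty}\limsup_{T\to\infty}R_T\Big(S_T^*,\,(1+\zeta)\frac{2T\log a}{a}\Big)=0 .
\]
For i.i.d.\ normal innovations, all rules $S_T$ of asymptotic level $\alpha$, which may depend on $a$, satisfy
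\[
 \liminf_{a\to\infty}\liminf_{T\to\infty}R_T\Big(S_T,\,(1-\zeta)\frac{2T\log a}{a}\Big)\ge p_0-\alpha .
\]
\end{theorem}

\begin{proof}
If either assertion failed, it would fail along a sequence with $a\to\infty$ in which $T$ can be chosen as large as we please for each $a$. Since $I\sim\delta/4$ for normal errors, the second assertion follows from Theorem~\ref{T2}. For the first, it suffices to prove (\ref{goal}) along such a sequence, with $I$ replaced by $\delta/4$.

Fix a large $A_0$, and let $m$ be the power of two with $A_0\le m\delta<2A_0$. For fixed $a$, the stopping time $t_0$ takes a bounded number of values $t$. By strong mixing, each event $\{t_0=t\}$ is asymptotically independent of the innovations after time $t+\sqrt T$. The $\sqrt T$ innovations in between are negligible by tightness. Therefore $T^{-1/2}(Y^0_{t_0+\trunc{Ts}}-Y^0_{t_0})\Rightarrow\eta B(s)$.

By Skorokhod's representation theorem we may thus take $T$ so large that each of the paths $Y^0$ and $Y^0_{t_0+\cdot}-Y^0_{t_0}$ can be coupled with its own random walk with $N(0,\eta^2)$ steps. The couplings can be chosen with uniform error at most $\sqrt m/a$ on $[0,T]$, outside an event of probability $1/a$. We may also assume that $m\to\infty$ and $m\delta\to A\in[A_0,2A_0]$.

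The bounds (\ref{walk}) carry over from the Gaussian walk. Use the test $W\le w$, that is, (B2) with $p=1$, $\psi=0$ and $v=0$, where $1+\zeta/4<2Aw/\eta^2<1+\zeta/2$. The coupling changes $\sqrt W$ by $O(1/a)$, uniformly over the blocks. For the Gaussian walk the blocks are independent. The classical formula
\[ E\exp\Big(-\frac{A^2}2\int_0^1(B-\bar B)^2ds\Big)=\Big(\frac A{\sinh A}\Big)^{1/2} \]
shows that each of them satisfies $\sqrt W\le\sqrt w+O(1/a)$ with limiting probability at most
\[ e^{(1+\zeta/2)A/4}(A/\sinh A)^{1/2}<e^{-(1-\zeta)A/4}, \]
provided $A_0$ is large. So (\ref{N0}) follows as in Step 2.

By summation by parts, $Y_{t_0+j}=X_j+\rho^j(Y_{t_0}-X_0)+O(\sqrt m/a)$ uniformly in $j\le T$, where $X$ is a stationary Gaussian autoregression with innovation variance $\eta^2$. This gives (\ref{couple}) for $j\le T$. For large $A_0$, each block of $X$ satisfies $2AW/\eta^2\le1+\zeta/8$ with probability at least $1-\zeta^2$. On the event of Step 4 the corresponding blocks of $Y$ all pass, except with probability $o(1)$. The rest of Step 4 and Step 5 now apply without change.
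\end{proof}

\begin{remark}
The level in Theorem~\ref{T1} holds for every $T$, whereas the delay results are first-order limits and concern the worst change-point. The weights $\omega_D$ were chosen for ease of proof, and they make $S_T^*$ very conservative at moderate horizons. The proof of Theorem~\ref{T1} applies to any list of block tests and any weights summing to at most one, so the chart can be tuned without affecting its level. We have not studied this numerically.
\end{remark}

\end{document}
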